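\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Jac}{\operatorname{Jac}}
\newcommand{\hb}{\widehat\beta}

\begin{document}

\title{An Entropy Threshold for Inference with the Linear Support Vector Machine on Discrete Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
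Inference for the linear support vector machine (SVM) rests on a Bahadur representation, and the existing versions need at least one feature with a density. When all features are discrete, the risk is piecewise linear and has no Hessian at its minimizer. We show that, as the dimension $p$ and the sample size $n$ grow, the SVM then undergoes a sharp phase transition for typical laws. If almost all probability sits on atoms much heavier than $n^{-1/2}$, the estimator equals the population minimizer exactly, with probability tending to one. If almost all of it sits on much lighter atoms, the Bahadur representation, asymptotic normality and plug-in confidence intervals hold, for $p$ up to $n^{1/3}$ apart from logarithms. The features may be dependent. In the naive Bayes model the transition occurs where the Shannon entropy of the features equals $\frac12\log n$, which for balanced bits is at $p=\frac12\log_2 n+O(\log\log n)$. Here ``typical'' means outside a vanishing fraction of the small exponential tilts of a given law. This exclusion is necessary, and the size of the tilts is optimal up to logarithms.
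\end{abstract}

\section{Introduction}\label{sec:intro}

Many large classification data sets contain no continuous variable. Genotypes, questionnaire answers and presence indicators each take only a few values. The linear support vector machine (SVM) of \citet{cortes} is routinely fitted to such data, and one would like to attach standard errors to its coefficients.

Let $Y\in\{-1,1\}$ be the label, $X\in\R^p$ the feature vector and $Z=Y(1,X^\top)^\top$. Write $\beta^*$ for a minimizer of the population hinge risk, $\hb$ for its estimator from $n$ observations, and $\epsilon=1-Z^\top\beta^*$. Standard errors come from the Bahadur representation
\begin{equation}\label{eq:intro}
\hb-\beta^*=D^{-1}\frac1n\sum_{i=1}^nZ_iI\{\epsilon_i\ge0\}+r_n,\qquad \|r_n\|=o_P(n^{-1/2}),
\end{equation}
where $D=\E[\delta(\epsilon)ZZ^\top]$ and $\delta$ is the Dirac function. \citet{koo} proved \eqref{eq:intro} for fixed $p$, and \citet{wang} proved it for a distributed estimator with $p\to\infty$. Remark 3.1 of the latter paper identifies what separates this problem from quantile regression: given $X$, the variable $\epsilon$ takes two values, so the response supplies no smoothness. Their proof obtains smoothness from a single feature that has a conditional density and a coefficient bounded away from zero. If every feature is discrete, this device is unavailable and $D$ does not exist. Three questions arise.
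\begin{enumerate}
\item Can many discrete features do the work of one continuous feature?
\item If so, how many are needed for a given $n$?
\item How does the estimator behave when there are fewer?
\end{enumerate}

We show that the answers are governed by one number,
\begin{equation}\label{eq:tau}
\tau_n=\E_0\Big[\frac{1}{1+\sqrt n\,P_0(Z)}\Big],
\end{equation}
where $P_0$ is the probability mass function of $Z$. Roughly, $\tau_n$ is the total mass of the atoms lighter than $n^{-1/2}$. Under regularity conditions, the following holds for typical laws near $P_0$. If $\tau_n$ is polynomially close to one, then \eqref{eq:intro} holds with a smoothed Hessian, and the usual sandwich interval has exact asymptotic coverage. If $\tau_n$ is polynomially close to zero, then $\hb=\beta^*$ with probability tending to one. For conditionally independent bits the two cases correspond to
\[
\Ent(X)>\tfrac12\log n\qquad\text{and}\qquad\Ent(X)<\tfrac12\log n,
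\]
up to a window of smaller order, where $\Ent$ is Shannon entropy. In particular, the Gaussian theory applies even when a typical feature vector is repeated $n^{0.49}$ times in the sample.

The main difficulty is that $\beta^*$ is far from being a randomly chosen vector. It solves a linear program, and at a vertex solution at least $p+1$ atoms lie exactly on the margin. A vector with arithmetic structure puts a large mass on its margin, which creates a deep kink in the risk and attracts the minimizer. We handle this by exchanging the roles of the law and the coefficient. We choose the coefficient at random, so that Fourier averaging applies to it, and then solve for the law under which it is optimal for a very slightly smoothed risk. Convexity makes the resulting map on laws injective, and its Jacobian determinant is $1+o(1)$. The laws obtained in this way therefore fill almost the whole parameter space, which leaves almost no volume for the structured minimizers.

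Section \ref{sec:related} discusses earlier work, and Section \ref{sec:method} sets up the problem. Section \ref{sec:theory} states the theorems. Section \ref{sec:ex} derives the entropy threshold and shows that exceptional laws exist. Section \ref{sec:conc} lists open questions. All proofs are in Appendix \ref{app}.

\section{Related Works}\label{sec:related}

\citet{koo} assume that both classes have densities, and \citet{wang} work with the conditional density of one coordinate. Recent work keeps this requirement. \citet{chang} prove asymptotic normality in fixed dimension and allow discrete components, provided that one coordinate with a nonzero coefficient has a conditional density. The debiased high-dimensional SVM of \citet{zhou} and the SVM example of \citet{chen} also rely on such a coordinate. We know of no earlier Bahadur representation for the SVM with purely discrete features.

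For a fixed law with finite support, \citet{shapiro} showed that sample average approximation recovers the unique solution of a convex piecewise linear program exactly when $n$ is large enough. Our Lemma \ref{lem:sharp} is a quantitative form of their sharp-minimum argument. How large $n$ must be depends on the sharpness of the minimum. Theorem \ref{thm:frozen} bounds that sharpness for typical laws with exponentially many atoms, and Theorem \ref{thm:bahadur} shows that the resulting sample size is essentially necessary.

The proofs borrow several ideas. Averaging an $L^2$ norm over projections goes back to \citet{marstrand} and \citet{kaufman}. \citet{klartag} and \citet{rao} study linear forms of discrete variables with typical coefficients. Measuring arithmetic structure by the distance of multiples of a vector from a lattice follows \citet{rudelson}. Anti-concentration at the entropy scale is central to the work of \citet{tikhomirov} and \citet{jain} on singular random matrices. These results do not concern risk minimizers, and the volume argument of Proposition \ref{prop:transfer} supplies that link. Perturbing a given instance is the viewpoint of smoothed analysis \citep{spielman}, and the proof of Theorem \ref{thm:frozen} uses a curved version of the tiling of a zonotope by parallelepipeds \citep{shephard}.

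\section{Methodology}\label{sec:method}

\subsection{Preliminaries}

All objects may depend on $n$, and $p=p_n\to\infty$. Put $d=p+1$ and index coordinates by $0,\dots,p$. We write $\|\cdot\|$ for the Euclidean and operator norms. The vector $Z$ has finite support $\cZ\subset\R^d$, whose elements we call atoms. For $b\in\R^d$ let $\epsilon_b=\epsilon_b(Z)=1-Z^\top b$. The population risk and the SVM objective for an i.i.d.\ sample are
\[
L(b)=\E(\epsilon_b)_+,\qquad
f_{\lambda,n}(b)=\frac1n\sum_{i=1}^n(1-Z_i^\top b)_++\frac\lambda2\sum_{j=1}^pb_j^2 .
\]
Throughout, $0\le\lambda\le n^{-3/4}$ and $\beta^*$ is any minimizer of $L$.

\subsection{Typical Laws}

Given a base law $P_0$, consider its exponential tilts
\[
P_\theta(z)=\frac{P_0(z)e^{\theta^\top z}}{\E_0e^{\theta^\top Z}},\qquad\theta\in\R^d .
\]
The tilt adds $2\theta^\top(1,X^\top)^\top$ to the log-odds of $Y$ given $X$. It does not change the support, and no model is assumed for $P_0(Y=1\mid X)$. Let $\B_r$ be the ball of radius $r$ about the origin and $\Pi$ the uniform distribution on it, where
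\begin{equation}\label{eq:r}
p^{-1/2}\log^2p\le r\le r_0
\end{equation}
and $r_0>0$ is a small constant determined by the conditions of Section \ref{sec:theory}. A statement holds \emph{for typical $\theta$} if there are sets $\Theta_n\subset\B_r$ with $\Pi(\Theta_n)\to1$ such that it holds uniformly over $\theta\in\Theta_n$. In such a statement the sample is drawn from $P_\theta$, and $L$ and $\beta^*$ are computed under $P_\theta$.

\subsection{A Plug-in Confidence Interval}

Let $H_w(x)=1/(1+e^{-x/w})$, $k_w=H_w'$ and $w_0=p^{-1/4}$. The population matrices in our results are
\[
D=\E_\theta[ZZ^\top k_{1/p}(\epsilon_{\beta^*})],\qquad G=\E_\theta[ZZ^\top I\{\epsilon_{\beta^*}\ge0\}],
\]
and their estimators are
\[
\widehat D=\frac1n\sum_{i=1}^nZ_iZ_i^\top k_{w_0}(1-Z_i^\top\hb),\qquad
\widehat G=\frac1n\sum_{i=1}^nZ_iZ_i^\top H_{w_0}(1-Z_i^\top\hb).
\]
With $z_{\alpha/2}$ the upper $\alpha/2$ normal quantile, the interval for $v^\top\beta^*$ is
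\begin{equation}\label{eq:ci}
v^\top\hb\pm n^{-1/2}z_{\alpha/2}\big(v^\top\widehat D^{-1}\widehat G\widehat D^{-1}v\big)^{1/2}.
\end{equation}
Both $\hb$ and $\beta^*$ are defined by the unsmoothed hinge loss.

\section{Theoretical Results}\label{sec:theory}

The following conditions concern only the base law. The constants $c,C>0$ do not depend on $n$.
\begin{enumerate}
\item[(C1)] $X$ takes values in a translate of $\Z^p$, $\max_j|X_j|\le C$, and $\E_0\exp\{c(v^\top Z)^2\}\le C$ for all unit vectors $v$.
\item[(C2)] There are a set $J\subset\{1,\dots,p\}$ with $|J|\ge cp$ and a latent variable $W$ such that, given $(Y,W,X_{J^c})$, the features $X_j$, $j\in J$, are independent, and each has two consecutive values of probability at least $c$.
\item[(C3)] There is a vector $b^\circ$ with $\|b^\circ\|\le C$ and $c\le\sqrt p\,|b^\circ_j|\le C$ for $j\in J$, such that $\|\E_0[ZI\{\epsilon_{b^\circ}\ge0\}]\|\to0$ and
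\[
\E_0[ZZ^\top I\{\epsilon_{b^\circ}\ge0\}]\succeq cI,\qquad\E_0[ZZ^\top k_{w_0}(\epsilon_{b^\circ})]\succeq cI .
\]
\end{enumerate}
The translate in (C1) allows the features to be centered. Condition (C2) covers latent class models with nondegenerate conditional probabilities. It covers binary Markov random fields with bounded degree and bounded potentials, with $J$ an independent set. It also covers any binary vector whose bits have been flipped independently with a small constant probability. Condition (C3) asks for a nondegenerate approximate minimizer whose weight is spread over $J$. It takes the place of the eigenvalue condition and the bound $|\beta_1^*|\ge c$ in \citet{wang}. Section \ref{sec:ex} verifies all three conditions in a concrete model.

\begin{theorem}[Bahadur representation]\label{thm:bahadur}
Assume (C1)--(C3), $p^3\log^{10}n=o(n)$ and $\tau_n\ge1-p^{-125}$. Let $\hb$ be any estimator with $f_{\lambda,n}(\hb)\le\min f_{\lambda,n}+n^{-3/2}$. Then, for typical $\theta$,
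\[
\hb-\beta^*=D^{-1}\frac1n\sum_{i=1}^nZ_iI\{1-Z_i^\top\beta^*\ge0\}+r_n,
\]
where the eigenvalues of $D$ are bounded away from zero and infinity, and
\[
\|r_n\|=O_P\Big(\Big(\frac pn\Big)^{3/4}\log^{5/2}n+\frac1{\sqrt{pn}}\Big)=o_P(n^{-1/2}).
\]
\end{theorem}

\begin{theorem}[Normality and coverage]\label{thm:normal}
Under the conditions of Theorem \ref{thm:bahadur}, for typical $\theta$ and every sequence of nonzero $v\in\R^d$,
\[
\frac{\sqrt n\,v^\top(\hb-\beta^*)}{(v^\top D^{-1}GD^{-1}v)^{1/2}}\longrightarrow\mathcal N(0,1)
\]
in distribution, and the coverage probability of \eqref{eq:ci} tends to $1-\alpha$.
\end{theorem}

\begin{theorem}[Exact recovery]\label{thm:frozen}
Assume (C1)--(C3) and $\tau_n\le p^{-50}$. For typical $\theta$, the minimizer $\beta^*$ of $L$ is unique, and with probability tending to one it is also the unique minimizer of $f_{\lambda,n}$.
\end{theorem}

\begin{remark}[The threshold]
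An atom of mass $q$ on the margin gives the risk a kink of size $q$, while the noise in each coordinate of the empirical gradient has size $n^{-1/2}$. This explains the form of \eqref{eq:tau}. We have not optimized the exponents $50$ and $125$. Near the transition $p\asymp\log n$, so powers of $p$ are only logarithmic factors in $n$. The upper bound on $p$ agrees up to logarithms with that of \citet{wang} for continuous features.
\end{remark}

\begin{remark}[Distributed data]
Theorems \ref{thm:bahadur} and \ref{thm:normal} apply to the output of any distributed solver run to accuracy $n^{-3/2}$, whatever the number of machines. The matrices $\widehat D$ and $\widehat G$ are sums over observations, so \eqref{eq:ci} costs one further round of communication.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{The Entropy Threshold}

Consider the following naive Bayes base law. The label is uniform on $\{-1,1\}$. Given $Y=y$, the variables $X_j+m_j$ are independent Bernoulli$(m_j+y\mu_j)$, where
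\begin{equation}\label{eq:nb}
c\le m_j\le1-c,\qquad|\mu_j|\le C/\sqrt p,\qquad\|\mu\|\ge c .
\end{equation}
Every tilt $P_\theta$ is again a naive Bayes law. Let $\Ent(X)$ be the entropy of $X$ under $P_0$, in natural logarithms.

\begin{corollary}\label{cor:entropy}
This model satisfies (C1)--(C3), and there is a constant $K$ with the following properties.
\begin{enumerate}
\item[(a)] If $\Ent(X)\ge\frac12\log n+K\sqrt{p\log p}$ and $p^3\log^{10}n=o(n)$, the conclusions of Theorems \ref{thm:bahadur} and \ref{thm:normal} hold.
\item[(b)] If $\Ent(X)\le\frac12\log n-K\sqrt{p\log p}$, the conclusion of Theorem \ref{thm:frozen} holds.
\end{enumerate}
If all $m_j=1/2$, the two entropy conditions can be replaced by $p\ge\frac12\log_2n+K\log p$ and $p\le\frac12\log_2n-K\log p$, respectively.
\end{corollary}

Since $\Ent(X)\asymp p$, the window between (a) and (b) has width $o(\log n)$. The two conclusions exclude each other, so the constant $\frac12$ is exact.

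\subsection{Exceptional Laws}

The next example is a binary analogue of the symmetric simulation design of \citet{wang}.

\begin{proposition}\label{prop:exc}
Suppose that $p^2=o(n)$. There are a law of the form \eqref{eq:nb}, with $m_j=1/2$ and $\mu_1=\dots=\mu_p$, and a constant $c'>0$ such that the conclusion of Theorem \ref{thm:frozen} holds for every $\theta$ with $\|\theta\|\le c'p^{-1/2}$.
\end{proposition}

With $p=\lfloor n^{1/4}\rfloor$, this law satisfies every condition of Theorem \ref{thm:bahadur}. Hence ``typical $\theta$'' cannot be replaced by ``every $\theta$'', and the lower bound in \eqref{eq:r} is optimal up to the factor $\log^2p$.

\section{Conclusions and Future Works}\label{sec:conc}

For typical laws, discrete features can replace a continuous one in SVM inference once their atoms are lighter than $n^{-1/2}$, and the estimator is exact when the atoms are heavier. We have not determined the limit law when $\tau_n$ stays away from zero and one. Our conditions also exclude features whose frequencies tend to zero. Finally, we have not analyzed the shrinking-bandwidth iteration of \citet{wang}, and it would be useful to know how much entropy its fast convergence requires.

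\appendix
\section{Proofs for Results}\label{app}

Throughout, $n$ is large, and $c,C,K$ are positive constants that depend only on those in (C1)--(C3) and may change between occurrences. By (C1),
\begin{equation}\label{eq:tilt}
\|Z\|\le C\sqrt p,\qquad\Big|\log\frac{P_\theta(z)}{P_{\theta'}(z)}\Big|\le C\sqrt p\,\|\theta-\theta'\|,\qquad
\sup_{\|\theta\|\le1}\E_0\Big(\frac{P_\theta(Z)}{P_0(Z)}\Big)^2\le C .
\end{equation}
In particular, $Z$ is uniformly sub-Gaussian under $P_\theta$ for $\|\theta\|\le1$. The functions $\log H_w$ and $\log k_w$ are $w^{-1}$-Lipschitz, and
\begin{equation}\label{eq:kernel}
|I\{x\ge0\}-H_w(x)|\le2wk_w(x),\qquad I\{|x|\le w\}\le6wk_w(x).
\end{equation}
We write $\F f(t)=\int f(x)e^{-itx}dx$, so that $\F k_w(t)=\pi wt/\sinh(\pi wt)$. Define
\[
M_j[f](b,\theta)=\E_\theta[Z^{\otimes j}f(\epsilon_b)],
\]
normed as a $j$-linear form, and put
\[
S=-M_1[I_{[0,\infty)}],\qquad S_w=-M_1[H_w],\qquad D_w=M_2[k_w],\qquad G_w=M_2[H_w].
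\]
Then $S$ is a subgradient of $L$, while $S_w$ and $D_w$ are the gradient and Hessian of $b\mapsto\E_\theta[w\log(1+e^{\epsilon_b/w})]$. This function is strictly convex because $\cZ$ spans $\R^d$. The zeroth coordinate of $Z$ is $\pm1$, so $\E_\theta k_w(\epsilon_b)\le\|D_w(b,\theta)\|$.

\subsection{Technical Lemmas}

Let $\varrho(u)=\operatorname{dist}(u_J,2\pi\Z^J)$ and $\cU=\{b:\|b-b^\circ\|\le c_1\}$, where $c_1$ is a small constant.

\begin{lemma}\label{lem:fourier}
For fixed $j$, unit vectors $v_1,\dots,v_j$, $u\in\R^d$ and $\|\theta\|\le1$,
\begin{equation}\label{eq:cf}
\Big|\E_\theta\Big[e^{iu^\top Z}\prod_{l\le j}v_l^\top Z\Big]\Big|\le C_je^{-c\varrho(u)^2}.
\end{equation}
Consequently, if $f$ is continuous and $f,\F f\in L^1$, then
\begin{equation}\label{eq:inv}
\|M_j[f](b,\theta)\|\le C_j\int|\F f(t)|e^{-c\varrho(tb)^2}dt .
\end{equation}
Moreover, $\varrho(tb)\ge c|t|$ for $b\in\cU$ and $|t|\le c\sqrt p$.
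\end{lemma}

\begin{proof}
Let $\zeta\in\R^d$ with $\|\zeta\|\le2$. Condition on $(Y,W,X_{J^c})$ and tilt by $e^{\zeta^\top Z}$. The $X_l$, $l\in J$, remain independent, and each still has two consecutive values of probability at least $c$. The squared modulus of the characteristic function of $X_l$ at $\pm u_l$ is thus at most $1-c(1-\cos u_l)$. Hence
\[
|\E_0e^{(\zeta+iu)^\top Z}|\le e^{-c\varrho(u)^2}\E_0e^{\zeta^\top Z}\le Ce^{-c\varrho(u)^2}.
\]
Apply Cauchy's formula to $\E_0\exp\{(\theta+iu+\sum_ls_lv_l)^\top Z\}$ on the circles $|s_l|=1/j$. Since $\varrho$ is $1$-Lipschitz, this gives \eqref{eq:cf}, and Fourier inversion gives \eqref{eq:inv}. If $|t|\le c\sqrt p$, then $|tb^\circ_l|\le\pi$ for $l\in J$, so $\varrho(tb^\circ)=|t|\|b^\circ_J\|\ge c|t|$. The last claim follows when $c_1$ is small.
\end{proof}

Fix a smooth even function $\chi:\R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define $\bar k$ by $\F\bar k(t)=\chi(w_0t)$, and let $\bar H(x)=\int_{-\infty}^x\bar k$. The low-frequency versions of $S_w,D_w,G_w$ are
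\[
\bar S=-M_1[\bar H],\qquad\bar D=M_2[\bar k],\qquad\bar G=M_2[\bar H].
\]
A \emph{chart} is a twice continuously differentiable map $b:\B_{2r_0}\to\cU$ whose second derivative is bounded by $C$ and which satisfies $c\|\theta-\theta'\|\le\|b(\theta)-b(\theta')\|\le C\|\theta-\theta'\|$.

\begin{lemma}\label{lem:coarse}
On $\cU\times\B_1$ the following hold uniformly.
\begin{enumerate}
\item[(a)] $\bar S,\bar D,\bar G$ and their derivatives of any fixed order are bounded by constants.
\item[(b)] For $w_0\le w\le1$, $\ \|S_w-\bar S\|+\|D_w-\bar D\|+\|G_w-\bar G\|\le Cw^2+o(1)$.
\end{enumerate}
If $c_1$ and $r_0$ are small enough, then also:
\begin{enumerate}
\item[(c)] $\bar D,\bar G\succeq cI$ on $\cU\times\B_{2r_0}$. There is a chart $\bar\beta$ with $\bar S(\bar\beta(\theta),\theta)=0$, $\|\bar\beta(\theta)-b^\circ\|\le c_1/2$ and $\nabla\bar\beta=\bar D^{-1}\bar G$.
\end{enumerate}
Of (C3), parts (a) and (b) use only the bounds on $b^\circ$ and its coordinates.
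\end{lemma}

\begin{proof}
(a) Each derivative is a finite sum of products of moments of $Z$ and forms $M_j[\bar H^{(l)}]$. For $l=0$ use $|\bar H|\le\|\bar k\|_1\le C$. For $l\ge1$, Lemma \ref{lem:fourier} gives the bound $C\int|t|^{l-1}e^{-ct^2}dt$.

(b) Apply \eqref{eq:inv} to $k_w-\bar k$. Its transform is $O(w^2t^2)$ for $|t|\le p^{1/4}$, so this range contributes $O(w^2)$. The range $p^{1/4}<|t|\le c\sqrt p$ contributes $O(e^{-c\sqrt p})$. The rest contributes at most $Cw^{-1}e^{-cw\sqrt p}=o(1)$. The transform of $H_w-\bar H$ is that of $k_w-\bar k$ divided by $it$, and the same bounds apply.

(c) By \eqref{eq:kernel} and the Cauchy--Schwarz inequality,
\[
\|M_j[I_{[0,\infty)}-H_{w_0}]\|\le C(w_0\|D_{w_0}\|)^{1/2}\to0 .
\]
With (b) and (C3), this gives $\bar S=o(1)$ and $\bar D,\bar G\succeq cI$ at $(b^\circ,0)$. By (a) the matrix bounds extend to a neighborhood of constant radius. Thus $\bar S(\cdot,\theta)$ is the gradient of a strongly convex function on $\cU$, and $\|\bar S(b^\circ,\theta)\|\le o(1)+C\|\theta\|$. It therefore has a unique zero $\bar\beta(\theta)$, which lies within $c_1/2$ of $b^\circ$. At a zero, $\partial_b\bar S=\bar D$ and $\partial_\theta\bar S=-\bar G$, so $\nabla\bar\beta=\bar D^{-1}\bar G$. This matrix has singular values in $[c,C]$ and a bounded derivative. Hence $\bar\beta$ is a chart when $r_0$ is small.
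\end{proof}

Call $h\in(0,p^{-20}]$ \emph{admissible} if
\[
P_0\{z:P_0(z)>hp^{-50}\}\le p^{-50}.
\]
The atoms in this set are \emph{heavy} and the others are \emph{light}. Since $|\cZ|\le C^p$, an admissible $h$ satisfies $h\ge C^{-p}$. Thus
\[
\Lambda:=\sqrt{\log(1/h)}\le C\sqrt p .
\]
The next lemma says that, for a randomly chosen coefficient $b$, the variable $\epsilon_b$ behaves as if it had a smooth density down to scale $h$.

\begin{lemma}\label{lem:avg}
Let $h$ be admissible and $b$ a chart. Let $f$ be a bounded measurable function with $\|f\|_1\le C$ and $\|f\|_2^2\le C/h$, and put $\omega(f)=\sup_{0<|t|\le p^{1/4}}|\F f(t)-\F f(0)|/|t|$. For $j=1,2$,
\[
\big\|M_j[f-\F f(0)\bar k](b(\theta),\theta)\big\|\le C\omega(f)+\mathcal E(\theta),\qquad\text{where }\mathcal E\ge0,\quad\int\mathcal E\,d\Pi\le p^{-10}.
\]
\end{lemma}

\begin{proof}
Define $\kappa$ by $\F\kappa(t)=\chi(t/p^{18})$, and put $g=f-f*\kappa$. We treat $f*\kappa-\F f(0)\bar k$ and $g$ separately.

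\emph{Step 1: frequencies below $2p^{18}$.} By Lemma \ref{lem:fourier}, the first function contributes at most
\begin{equation}\label{eq:mid}
C\omega(f)+C\int_{p^{1/4}\le|t|\le2p^{18}}e^{-c\varrho(tb(\theta))^2}dt .
\end{equation}
We claim that $\Pi\{\varrho(tb(\theta))\le\log p\}\le e^{-p}$ for each $|t|\ge p^{1/4}$. The event is empty if $|t|\le c\sqrt p$, so let $|t|>c\sqrt p$.

The density of $b(\theta)$ is at most $C^d/\vol(\B_r)\le(C\sqrt d/r)^d$, and it is supported within $Cr$ of $b(0)$. It is therefore at most $C^d$ times the density of $\mathcal N(b(0),r^2I/d)$. On the event in question, at least half of the numbers $tb_l$, $l\in J$, lie within $C\log p/\sqrt p$ of $2\pi\Z$. Under the Gaussian law these numbers are independent with standard deviation at least $cr$, so modulo $2\pi$ they have densities at most $C/r$. By \eqref{eq:r}, each is that close to $2\pi\Z$ with probability at most $C/\log p$. The event thus has $\Pi$-probability at most $C^d2^p(C/\log p)^{|J|/2}\le e^{-p}$. This proves the claim, and the $\Pi$-mean of the integral in \eqref{eq:mid} is smaller than every power of $1/p$.

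\emph{Step 2: localization.} For $\rho\le p^{-3}$, tile $\R^d$ by coordinate cubes of side $\rho$, and keep the cubes $Q$ that meet $b(\B_r)$. Their diameter is $o(r/d)$, so they lie in $b(\B_{r(1+1/d)})$. Choose $\theta_Q\in b^{-1}(Q)$. On $b^{-1}(Q)$ we have $P_\theta(z)/P_{\theta_Q}(z)=1+O(p\rho)$ by \eqref{eq:tilt}. On the same set $|\det\nabla b|$ varies by at most a factor two, because its logarithm is $Cd$-Lipschitz. Since $(1+1/d)^d\le e$, any nonnegative function $\Phi$ satisfies
\begin{equation}\label{eq:cube}
\int\Phi(b(\theta))\,d\Pi(\theta)\le2e\max_Q\rho^{-d}\int_Q\Phi .
\end{equation}
Take $\rho=p^{-3}$, bound $P_\theta$ by $2P_{\theta_Q}$, and integrate first over the intercept $b_0$. As $\|g\|_1\le C$, for every $\mathcal A\subset\cZ$ we obtain
\begin{equation}\label{eq:crude}
\int\E_\theta\big[|g(\epsilon_{b(\theta)})|I\{Z\in\mathcal A\}\big]d\Pi(\theta)\le Cp^3\sup_{\|\theta\|\le1}P_\theta(\mathcal A).
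\end{equation}

\emph{Step 3: high frequencies.} An entry of $M_j[g]$ has the form $\sum_zP_\theta(z)\phi(z)g(\epsilon_b(z))$ with $|\phi|\le C$. By \eqref{eq:tilt} the heavy atoms have $P_\theta$-mass at most $Cp^{-25}$, so by \eqref{eq:crude} they contribute at most $Cp^{-22}$ in $L^1(\Pi)$. Now use cubes of side $\rho=p^{-17}$. By \eqref{eq:crude} with $\mathcal A=\cZ$, replacing $P_\theta$ by $P_{\theta_Q}$ on the light atoms costs at most $Cp\rho\,p^3=Cp^{-13}$ in $L^1(\Pi)$. On each cube there remains, for each $y=\pm1$, a function
\[
\Phi(b)=\sum_xc_x\,g(1-yb_0-yx^\top b'),\qquad b=(b_0,b'),
\]
where \eqref{eq:tilt} gives $\sum_xc_x^2\le C\sum_{z\text{ light}}P_{\theta_Q}(z)^2\le Chp^{-50}$.

The points $x$ differ by integer vectors. Hence $|\sum_xc_xe^{itx^\top b'}|^2$ has period $2\pi/|t|$ in each coordinate of $b'$, and its mean over a period is $\sum_xc_x^2$. For $|t|\ge p^{18}=p/\rho$, its mean over a cube of side $\rho$ is therefore at most
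\[
\Big(1+\frac{2\pi}{|t|\rho}\Big)^p\sum_xc_x^2\le e^{2\pi}\sum_xc_x^2 .
\]
We have $\F g=0$ on $[-p^{18},p^{18}]$ and $|\F g|\le|\F f|$. Extending the integral over $b_0$ to $\R$ and applying Plancherel's identity gives
\[
\rho^{-d}\int_Q\Phi^2\le C\rho^{-1}\|f\|_2^2\sum_xc_x^2\le Cp^{-33}.
\]
By \eqref{eq:cube}, each entry of $M_j[g]$ has $L^1(\Pi)$ norm at most $Cp^{-13}$. Summing over at most $d^2$ entries completes the proof.
\end{proof}

For $a\in[0,1]^{\cZ}$ define $\Psi_a(\theta)=\E_\theta[a_ZZ]$ and $\Sigma_a(\theta)=\E_\theta[a_ZZZ^\top]$. At a zero of $\Psi_a$ we have $\nabla\Psi_a=\Sigma_a$. Say that $a$ is \emph{compatible} with $b$ if $a_z=1$ when $\epsilon_b(z)>0$ and $a_z=0$ when $\epsilon_b(z)<0$. The subgradients of $L$ at $b$ are the vectors $-\Psi_a$ with $a$ compatible with $b$.

\begin{lemma}\label{lem:root}
If $\Sigma_a(\theta)$ is nonsingular, then $\Psi_a$ has at most one zero. If $\Sigma_a(\theta)\succeq cI$ and $\|\Psi_a(\theta)\|\le1/p$, then it has a zero within $C\|\Psi_a(\theta)\|$ of $\theta$.
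\end{lemma}

\begin{proof}
The function $v\mapsto\E_\theta[a_Ze^{v^\top Z}]$ is strictly convex, and its gradient is a positive multiple of $\Psi_a(\theta+v)$. In the second case its Hessian is at least $cI$ for $\|v\|\le p^{-1/2}$, and its gradient at zero is $\Psi_a(\theta)$.
\end{proof}

Let $f_\pm(x)=w^{-1}I\{0<\pm x<w\}$. Call $(b,\theta)$ \emph{$w$-regular} if, at this point,
\[
cI\preceq M_2[f_\pm]\preceq CI\qquad\text{and}\qquad\|M_1[f_+-f_-]\|\le C/p .
\]

\begin{lemma}\label{lem:growth}
Let $h$ be admissible, $w\ge h$ and $\|\theta\|\le1$. If $(b,\theta)$ is $w$-regular, then under $P_\theta$,
\[
L(b+v)-L(b)-S(b)^\top v\ge cw\|v\|/\Lambda\qquad\text{whenever }\|v\|\ge K\Lambda w .
\]
\end{lemma}

\begin{proof}
Put $t=\|v\|$ and $V=Z^\top v/t$. The left side is the mean of $(\epsilon_b-tV)_+-(\epsilon_b)_++tVI\{\epsilon_b\ge0\}$. This variable is nonnegative. It is at least $tV_+-w$ when $0<\epsilon_b<w$, and at least $t(-V)_+-w$ when $-w<\epsilon_b<0$. With $f_\pm$ evaluated at $\epsilon_b$, its mean is therefore at least
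\[
\frac{tw}2\Big\{\E[|V|(f_++f_-)]+\E[V(f_+-f_-)]\Big\}-Cw^2 .
\]
For a large constant $K'$, sub-Gaussianity gives $\E[V^2I\{|V|>K'\Lambda\}]\le h^2$. Since $f_\pm\le1/h$ and $\E[V^2f_\pm]\ge c$, it follows that $\E[|V|f_\pm]\ge c/\Lambda$. The second expectation in the braces is $O(1/p)=o(1/\Lambda)$. Choosing $K$ large absorbs the term $Cw^2$.
\end{proof}

\begin{lemma}\label{lem:sharp}
Suppose that $\|\beta^*\|\le C$ and that the directional derivatives satisfy $L'(\beta^*;\nu)\ge\eta$ for all unit vectors $\nu$, where $\eta\sqrt{n/p}\to\infty$. Then $\beta^*$ is the unique minimizer of $L$ and, with probability tending to one, of $f_{\lambda,n}$.
\end{lemma}

\begin{proof}
The directional derivative of the $i$th hinge term at $\beta^*$ is a $1$-Lipschitz function of $Z_i^\top\nu$ that vanishes at zero. By symmetrization and contraction, the expected supremum over $\nu$ of the deviation of their average from $L'(\beta^*;\nu)$ is at most $C\sqrt{p/n}=o(\eta)$. The penalty contributes $O(\lambda)=o(\eta)$.
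\end{proof}

\subsection{Proofs of the Main Results}

We first pass from randomly chosen coefficients to minimizers.

\begin{proposition}\label{prop:transfer}
Let $h$ be admissible. There are an open set $\Gamma\subset\B_r$ with $\Pi(\Gamma)=1-O(1/p)$ and a smooth injection $T:\Gamma\to\B_r$ such that, uniformly on $\Gamma$,
\[
S_h(\bar\beta(\theta),T\theta)=0,\qquad\|T\theta-\theta\|\le Cp^{-9},\qquad\det\nabla T=1+o(1).
\]
In particular, if $\Gamma'\subset\Gamma$ and $\Pi(\Gamma')\to1$, then $\Pi(T\Gamma')\to1$.
\end{proposition}

\begin{proof}
Let $\Gamma$ be the set of $\theta$ with $\|\theta\|<r(1-p^{-2})$ such that, at $(\bar\beta(\theta),\theta)$,
\[
\max\{\|S_h\|,\ \|D_h-\bar D\|,\ \|G_h-\bar G\|\}<2p^{-9}.
\]
Apply Lemma \ref{lem:avg} to $k_h$, which has integral one, and to $H_h-\bar H$, which has integral zero. Both have $\omega\le Ch$. Since $\bar S(\bar\beta(\theta),\theta)=0$, Markov's inequality gives $\Pi(\Gamma)=1-O(1/p)$.

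For $\theta\in\Gamma$, apply Lemma \ref{lem:root} with $a_z=H_h(1-z^\top\bar\beta(\theta))$. It yields a unique $T\theta$ with $S_h(\bar\beta(\theta),T\theta)=0$, and $\|T\theta-\theta\|\le Cp^{-9}$. Thus $T\theta\in\B_r$, and by \eqref{eq:tilt},
\begin{equation}\label{eq:ratio}
P_{T\theta}(z)/P_\theta(z)=1+O(p^{-8})\qquad\text{for all }z .
\end{equation}
The matrices $D_h$ and $G_h$ are nonnegative combinations of the $zz^\top$. By \eqref{eq:ratio}, their values at $(\bar\beta(\theta),T\theta)$ are within $Cp^{-8}$ of the values of $\bar D$ and $\bar G$ at $(\bar\beta(\theta),\theta)$. By the implicit function theorem, $T$ is smooth and
\[
\nabla T=G_h^{-1}D_h\nabla\bar\beta=G_h^{-1}D_h\bar D^{-1}\bar G=I+O(p^{-8}).
\]
Hence $\det\nabla T=1+O(p^{-7})$.

Finally, $\bar\beta(\theta)$ is the unique minimizer of the strictly convex smoothed risk under $P_{T\theta}$. So $T\theta$ determines $\bar\beta(\theta)$, which determines $\theta$. Thus $T$ is injective, and the last assertion follows by a change of variables.
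\end{proof}

To prove a statement for typical parameters, it now suffices to prove it under $P_{T\theta}$ for all $\theta$ in a set of $\Pi$-measure tending to one. From here on, write
\[
\vartheta=T\theta,\qquad\beta=\bar\beta(\theta).
\]
Unless arguments are shown, $L,S,S_w,D_w$ are computed under $P_\vartheta$, and $\bar D,\bar G$ are evaluated at $(\beta,\theta)$. The functions $k_w$ and $f_\pm$ have integral one and $\omega\le Cw$. Hence Lemma \ref{lem:avg}, Markov's inequality and \eqref{eq:ratio} give the following fact.
\begin{quote}
(R) For each chart $b$ and each $w\in[h,1]$, with $\Pi$-probability $1-O(1/p)$,
\[
\|D_w(b(\theta),\vartheta)-\bar D(b(\theta),\theta)\|\le C(w+p^{-8}),
\]
and, if $w\le1/p$, the pair $(b(\theta),\vartheta)$ is $w$-regular.
\end{quote}

\begin{proposition}\label{prop:pop}
Let $h$ be admissible. For all $\theta$ in a subset of $\Gamma$ whose $\Pi$-measure tends to one, the following hold.
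\begin{enumerate}
\item[(a)] $L(\beta+v)-L(\beta)\ge ph\|v\|$ whenever $\|v\|\ge p^3h$. In particular, $\|\beta^*-\beta\|<p^3h$ for every minimizer $\beta^*$ of $L$.
\item[(b)] If $a$ is compatible with a point within $3p^3h$ of $\beta$, then $\|\Psi_a(\vartheta)\|\le Cp^5h$ and $\|\Sigma_a(\vartheta)-\bar G\|\le Cp^{-8}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Use (R) for the chart $\bar\beta$ and the widths $h$, $p^2h$ and $p^4h$. Since $S_h(\beta)=0$, \eqref{eq:kernel} gives $\|S(\beta)\|\le C\sqrt p\,h$. Part (a) follows from Lemma \ref{lem:growth} with $w=p^2h$, because $\Lambda\le C\sqrt p$.

In (b), $a_z=I\{\epsilon_\beta(z)\ge0\}$ outside the slab $|\epsilon_\beta|\le p^4h$. By \eqref{eq:kernel} this slab has probability at most $Cp^4h$, and so $\E_\vartheta|a_Z-H_h(\epsilon_\beta)|\le Cp^4h$. Both bounds now follow from $\|Z\|\le C\sqrt p$, $S_h(\beta)=0$ and $G_h(\beta,\vartheta)=\bar G+O(p^{-8})$.
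\end{proof}

The next proof uses two published inequalities. By Theorem 1.1 of \citet{zhai}, if $\xi_i$ are i.i.d.\ centered vectors in $\R^d$ with covariance $\Sigma$ and $\|\xi_i\|\le M$, then the quadratic Wasserstein distance between $n^{-1/2}\sum_i\xi_i$ and $\mathcal N(0,\Sigma)$ is at most $5\sqrt d\,M(1+\log n)/\sqrt n$. Next, consider a class of functions bounded by $M$, with second moments at most $\sigma^2\le M^2$, whose uniform $L^2$ covering numbers at radius $\varepsilon M$ are at most $(A/\varepsilon)^V$, where $A\ge e$ and $V\ge1$. By Corollary 5.1 of \citet{cck}, the expected uniform deviation of sample means from expectations is at most
\begin{equation}\label{eq:cck}
C\Big\{\sigma\sqrt{V\log(AM/\sigma)/n}+MV\log(AM/\sigma)/n\Big\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:bahadur}]
Take $h=n^{-1/2}p^{-20}$. It is admissible because
\[
P_0\{\sqrt n\,P_0(Z)>p^{-70}\}\le2p^{70}(1-\tau_n)\le p^{-50}.
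\]
Here $\Lambda\asymp\sqrt{\log n}$. Put
\[
e_n=\Big(\frac pn\Big)^{3/4}\log^{5/4}n+\frac{p^{-7}}{\sqrt n},\qquad
w=\Big(\frac pn\Big)^{3/4}\log^2n+\frac{p^{-5}}{\sqrt n},\qquad s=K\Lambda w .
\]
Then $h\le w\le1/p$. Since $\Lambda\le C\sqrt p$, we also have $e_n=o(w/\Lambda)$ and $s=o(n^{-1/2})$.

\emph{Step 1: linearization at a random point.} Let $N\sim\mathcal N(0,I_d)$, and set
\[
u=n^{-1/2}\bar D^{-1}\bar G^{1/2}N,\qquad b=\beta+u .
\]
Fix $N$ with $\|N\|\le2\sqrt d$. By Lemma \ref{lem:coarse}, $u$ and its first two derivatives in $\theta$ are $O(\sqrt{p/n})$. So $\theta\mapsto\beta+tu$ is a chart for every $t\in[0,1]$, with common constants. By (R), by Lemma \ref{lem:avg} integrated over $t$, and by \eqref{eq:ratio}, the following hold with $\Pi$-probability $1-O(1/p)$: the pair $(b,\vartheta)$ is $w$-regular, $\|D_h(b)\|\le C$, and
\[
\int_0^1\|D_h(\beta+tu,\vartheta)-\bar D(\beta+tu,\theta)\|\,dt\le Cp^{-8}.
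\]
By Fubini's theorem, for all $\theta$ in a set of $\Pi$-measure tending to one, these properties and $\|N\|\le2\sqrt d$ hold with probability $1-o(1)$ over $N$, uniformly in $\theta$. Fix such a $\theta$ for which Proposition \ref{prop:pop} also holds. Since $S_h(\beta)=0$, on this event
\begin{equation}\label{eq:lin}
\begin{aligned}
S(b)&=\int_0^1D_h(\beta+tu)u\,dt+O(\sqrt p\,h)\\
&=\bar Du+O(p^{-8}\|u\|+\|u\|^2+\sqrt p\,h)=\bar Du+O(e_n).
\end{aligned}
\end{equation}

\emph{Step 2: coupling.} Let $\xi_i=Z_iI\{1-Z_i^\top\beta^*\ge0\}$, with sample mean $\bar\xi$. By Proposition \ref{prop:pop}, $\|\E\xi_1\|\le Cp^5h\le e_n$, and both $G$ and the covariance of $\xi_1$ are within $Cp^{-8}$ of $\bar G$. As $\bar G\succeq cI$, the same holds for their square roots. Zhai's inequality allows us to couple $N$ with the sample so that
\begin{equation}\label{eq:couple}
\bar\xi-\E\xi_1=n^{-1/2}\bar G^{1/2}N+O_P\Big(\frac{p\log n}n+\frac{p^{-7}}{\sqrt n}\Big)=\bar Du+O_P(e_n).
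\end{equation}

\emph{Step 3: the empirical process.} Let $S_n$ be the sample version of $S$, and let $R=C\sqrt{p/n}$ with $C$ so large that $\|u\|+s\le R$ on the event of Step 1. Consider the functions
\[
z\mapsto\nu^\top z\,\big(I\{\epsilon_{b'}(z)\ge0\}-I\{\epsilon_\beta(z)\ge0\}\big),\qquad\|\nu\|=1,\quad\|b'-\beta\|\le R .
\]
They are products of linear functions and differences of half-space indicators, so \eqref{eq:cck} applies with $M=C\sqrt p$, $A=C$ and $V=Cp$. Such a function vanishes unless $|\epsilon_\beta|\le|Z^\top(b'-\beta)|$. Truncating both linear forms shows that its second moment is at most
\[
C\Lambda^2P_\vartheta(|\epsilon_\beta|\le C\Lambda R)+n^{-1}\le C\Lambda^3R .
\]
Here we used \eqref{eq:kernel} and (R) for the chart $\bar\beta$ at width $C\Lambda R$, which discards a further set of $\theta$ of vanishing measure. Since $p^3\le n$, \eqref{eq:cck} gives
\[
\sup_{\|b'-\beta\|\le R}\|(S_n-S)(b')-(S_n-S)(\beta^*)\|=O_P(e_n).
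\]
Now $(S_n-S)(\beta^*)=-(\bar\xi-\E\xi_1)$. Combining this with \eqref{eq:lin} and \eqref{eq:couple}, we obtain
\begin{equation}\label{eq:Sn}
\sup_{\|b'-\beta\|\le R}\|S_n(b')-S(b')+S(b)\|=O_P(e_n).
\end{equation}

\emph{Step 4: convexity.} Integrate \eqref{eq:Sn} along the segment from $b$ to $b+v$, and note that $\lambda\le e_n$. Uniformly over $\|v\|=s$,
\[
f_{\lambda,n}(b+v)-f_{\lambda,n}(b)=L(b+v)-L(b)-S(b)^\top v+O_P(se_n).
\]
By Lemma \ref{lem:growth}, with probability tending to one this is at least $csw/\Lambda>n^{-3/2}$ for all such $v$. By convexity the same lower bound holds for $\|v\|\ge s$. Hence $\|\hb-b\|\le s$, and
\begin{equation}\label{eq:gauss}
\hb-\beta^*=u+O_P(s)=\bar D^{-1}\bar\xi+O_P(s).
\end{equation}
Finally, use (R) for $\bar\beta$ at width $1/p$. Since $\log k_{1/p}$ is $p$-Lipschitz and $\|\beta^*-\beta\|\le p^3h$, we get $\|D-\bar D\|\le C/p$. As $\|\bar\xi\|=O_P(\sqrt{p/n})$, replacing $\bar D$ by $D$ in \eqref{eq:gauss} costs $O_P((pn)^{-1/2})$. Proposition \ref{prop:transfer} shows that the parameters $\vartheta$ so obtained are typical.
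\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
In \eqref{eq:gauss}, $\sqrt n\,u$ is exactly $\mathcal N(0,\bar D^{-1}\bar G\bar D^{-1})$ and $\sqrt n\,s\to0$. Since $D-\bar D\to0$ and $G-\bar G\to0$, the normal limit follows.

Replacing $\hb$ by $\beta$ multiplies every summand of $\widehat D$ and $\widehat G$ by a factor $\exp\{O_P(p^{5/4}/\sqrt n)\}=1+o_P(1)$, uniformly in $i$. The resulting i.i.d.\ averages have mean squared Frobenius error at most $Cp^{5/2}/n\to0$. By Lemma \ref{lem:coarse}(a,b), their means are $\bar D+o(1)$ and $\bar G+o(1)$. So $\widehat D$ and $\widehat G$ are consistent in operator norm, which gives the coverage statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frozen}]
By (C2), every atom has $P_0$-mass at most $e^{-cp}$, so $h=p^{-20}$ is admissible. Let $\Theta'$ be the image under $T$ of the set in Proposition \ref{prop:pop}, so that $\Pi(\Theta')\to1$. Put $\eta=p/\sqrt n$. We show that the hypothesis of Lemma \ref{lem:sharp} holds on $\Theta'$ outside a set of vanishing measure.

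\emph{Step 1: certificates.} A \emph{basis} is a set $B$ of $d$ linearly independent atoms. For $\gamma\in\R^{\cZ}$ let $\beta_B^\gamma$ solve $z^\top b=1+\gamma_z$ for $z\in B$, and let $\beta_B=\beta_B^0$. To break ties, fix a small generic $\gamma$ with this property: for all $B$ and $z\notin B$, the number $1+\gamma_z-z^\top\beta_B^\gamma$ is nonzero, and it has the sign of $1-z^\top\beta_B$ whenever the latter is nonzero. For $\alpha\in[0,1]^B$, let $a(B,\alpha)$ equal $\alpha$ on $B$ and $I\{1+\gamma_z-z^\top\beta_B^\gamma>0\}$ off $B$. This vector is compatible with $\beta_B$.

Say that $(B,\alpha)$ \emph{certifies} $\vartheta$ if $\Psi_{a(B,\alpha)}(\vartheta)=0$. In that case $\beta_B$ minimizes $L$ under $P_\vartheta$. Every $\vartheta$ has a certificate. Indeed, the nonnegative piecewise linear function $b\mapsto\E_\vartheta(1+\gamma_Z-Z^\top b)_+$ attains its minimum at some vertex $\beta_B^\gamma$, and its subgradients there are the vectors $-\Psi_{a(B,\alpha)}(\vartheta)$. If $\alpha\in(0,1)^B$, then zero is interior to this subdifferential, so the minimizer is unique. In that case the certificate is unique as well.

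Let $\nu_z$ be a unit normal to $B\setminus\{z\}$, and define the \emph{slack} of $z\in B$ by
\[
s_z=P_\vartheta(z)\,|z^\top\nu_z|\,\min(\alpha_z,1-\alpha_z).
\]
A unit vector $\nu$ equals $\sum_{z\in B}(z^\top\nu/z^\top\nu_z)\nu_z$, so $\sum_{z\in B}|z^\top\nu|/|z^\top\nu_z|\ge1$. Using $\Psi_a(\vartheta)=0$ for $a=a(B,\alpha)$, we get
\begin{equation}\label{eq:slack}
L'(\beta_B;\nu)=\sum_{z:\,z^\top\beta_B=1}P_\vartheta(z)\big\{a_z(z^\top\nu)_++(1-a_z)(-z^\top\nu)_+\big\}\ge\min_{z\in B}s_z .
\end{equation}
Let $\Theta''$ be the set of $\vartheta\in\Theta'$ that have a certificate with some slack at most $\eta$. It suffices to prove $\Pi(\Theta'')\to0$.

\emph{Step 2: volumes.} Let $\vartheta_B(\alpha)$ be the zero of $\Psi_{a(B,\alpha)}$, defined whenever a zero exists and $\Sigma_{a(B,\alpha)}$ is nonsingular. By the implicit function theorem, its domain is relatively open in $[0,1]^B$, and it is smooth with absolute Jacobian determinant
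\[
\Jac_B(\alpha)=\frac{|\det B|\prod_{z\in B}P_\vartheta(z)}{\det\Sigma_{a(B,\alpha)}(\vartheta)},\qquad\vartheta=\vartheta_B(\alpha).
\]
By Proposition \ref{prop:pop}, every certificate of a point of $\Theta'$ lies in this domain. The area formula and the uniqueness of interior certificates give
\begin{align}
\vol(\Theta'')&\le\sum_B\sum_{z\in B}\int\Jac_B\,I\{\vartheta_B\in\Theta',\ s_z\le\eta\}\,d\alpha,\label{eq:bad}\\
ed\vol(\B_r)&\ge\sum_B\sum_{z\in B}\int\Jac_B\,I\{\vartheta_B\in\B_{r(1+1/d)}\}\,d\alpha.\label{eq:all}
\end{align}

\emph{Step 3: comparison along a line.} Write $B=F\cup\{z\}$. We compare the right sides of \eqref{eq:bad} and \eqref{eq:all} for fixed $F$ and fixed $\alpha_F$, summing over $z$ and integrating over $\alpha_z$. The vertices $\beta_{F\cup\{z\}}$ lie on one line, whose direction $\nu$ is a unit normal to $F$. Also $|\det B|=\vol_{d-1}(F)|z^\top\nu|$, where $\vol_{d-1}(F)$ is the volume of the parallelepiped spanned by $F$. Divide the line into half-open segments of length $\ell=2p^3h$.

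Consider a segment that contributes to \eqref{eq:bad}. It contains a vertex $\beta^*$ that minimizes $L$ under $P_{\vartheta_*}$ for some $\vartheta_*\in\Theta'$. Let $\beta$ and $\bar G$ be the quantities attached to $\vartheta_*$, and set
\[
\mathcal A=\{z:z^\top\nu\ne0,\ \|\beta_{F\cup\{z\}}-\beta^*\|\le\ell\},\qquad q_z=P_{\vartheta_*}(z)|z^\top\nu| .
\]
The vertices indexed by $\mathcal A$ include all those in the segment, and they lie in the segment or its two neighbors. They are also within $3p^3h$ of $\beta$. By Proposition \ref{prop:pop}(b) and Lemma \ref{lem:root}, for every $z\in\mathcal A$ and every $\alpha_z\in[0,1]$, the point $\vartheta_B(\alpha)$ exists and lies within $Cp^{-15}$ of $\vartheta_*$. It therefore belongs to $\B_{r(1+1/d)}$. At this point $\Sigma_a=\bar G+O(p^{-8})$, and by \eqref{eq:tilt},
\[
\Jac_B(\alpha)=(1+o(1))A_*q_z,\qquad A_*=\frac{\vol_{d-1}(F)\prod_{z'\in F}P_{\vartheta_*}(z')}{\det\bar G}.
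\]

The set of $\alpha_z$ with $s_z\le\eta$ has length at most $\min(1,4\eta/q_z)$. So the contribution of the segment to \eqref{eq:bad} is at most
\[
CA_*\sum_z\min(q_z,\eta)\le CA_*\,p\sum_z\min\{P_{\vartheta_*}(z),n^{-1/2}\}\le CA_*\,p\sqrt{\tau_n}.
\]
For the last inequality, bound the sum by
\[
\E_0\Big[\Big(1+\frac{P_{\vartheta_*}(Z)}{P_0(Z)}\Big)\min\Big\{1,\frac1{\sqrt n\,P_0(Z)}\Big\}\Big],
\]
and use the Cauchy--Schwarz inequality, \eqref{eq:tilt} and $\min(1,1/x)\le2/(1+x)$.

On the other hand, $\sum_{z\in\mathcal A}q_z$ is the total increase in the slope of $t\mapsto L(\beta^*+t\nu)$ across $[-\ell,\ell]$. We have $\|\beta^*\pm\ell\nu-\beta\|\ge\ell/2=p^3h$ and $L(\beta^*)\le L(\beta)$. Proposition \ref{prop:pop}(a) therefore gives
\[
\sum_{z\in\mathcal A}q_z\ge\frac{L(\beta^*+\ell\nu)+L(\beta^*-\ell\nu)-2L(\beta^*)}{\ell}\ge ph=p^{-19}.
\]
So the segment and its two neighbors contribute at least $A_*p^{-19}/2$ to \eqref{eq:all}.

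Each segment is used at most three times in this comparison. Summing over segments, integrating over $\alpha_F$ and summing over $F$ yields
\[
\Pi(\Theta'')\le Cd\,p^{20}\sqrt{\tau_n}\le Cp^{-4}.
\]
On $\Theta'\setminus\Theta''$ the theorem follows from \eqref{eq:slack} and Lemma \ref{lem:sharp}.
\end{proof}

\subsection{Proof of Auxiliary Results}

\begin{proof}[Proof of Corollary \ref{cor:entropy}]
Put $U=YX$ and $\Omega=\operatorname{diag}\{m_j(1-m_j)\}$. Given $Y$, the vector $U$ has independent bounded coordinates, mean $\mu$ and covariance $\Omega+O(p^{-1/2})$. Hoeffding's inequality gives (C1). By \eqref{eq:nb}, the set $J=\{j:|\mu_j|\ge c/\sqrt p\}$ has at least $cp$ elements when $c$ is small, and (C2) holds for it.

To verify (C3), we use the solution of the limiting Gaussian problem, as in Claim 5.1 of \citet{wang}. Let $\Delta^2=\mu^\top\Omega^{-1}\mu\asymp1$, $V=\mu^\top\Omega^{-1}U$ and $V_0\sim\mathcal N(\Delta^2,\Delta^2)$. There is a unique $a_0>0$ with $\E[V_0I\{V_0\le a_0\}]=0$. It is continuous in $\Delta$, so $a_0\asymp1$. Take $b^\circ=(0,\Omega^{-1}\mu/a_0)$. This vector satisfies the size conditions in (C3), and $\epsilon_{b^\circ}=1-V/a_0$.

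Let $v=(v_0,v')$ be any sequence of unit vectors. Write $v'=\gamma\Omega^{-1}\mu+q$ with $q^\top\mu=0$, and put $R=q^\top U$. Then $v^\top Z=v_0Y+\gamma V+R$ and
\[
\E[R\mid Y]=0,\qquad\operatorname{Cov}(R,V\mid Y)\to0,\qquad v_0^2+\gamma^2+\E R^2\ge c .
\]
Given $Y$, the variable $V$ is asymptotically distributed as $V_0$ and asymptotically independent of $R$. To see this, note that at most $C\sqrt p$ coordinates have $|q_j|>p^{-1/4}$. They are independent of the other coordinates and contribute $o(1)$ in $L^2$ to $V$. The bivariate Lyapunov theorem applies to the remaining coordinates, whose contribution to the covariance tends to zero. By uniform integrability, for $f=I_{[0,\infty)}$ and for $f=k_w$ with $w$ fixed,
\begin{align*}
\E_0[v^\top Z\,f(\epsilon_{b^\circ})]&=\gamma\,\E[V_0f(1-V_0/a_0)]+o(1),\\
\E_0[(v^\top Z)^2f(\epsilon_{b^\circ})]&=\E[(v_0^2+\E R^2+\gamma^2V_0^2)f(1-V_0/a_0)]+o(1).
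\end{align*}
For the indicator, the main term in the first line is zero and that in the second is at least $c$. For $f=k_w$, the main term in the second line is at least a constant independent of $w\in(0,1]$, because $V_0$ has a positive density near $a_0$. Lemma \ref{lem:coarse}(b), applied at a small fixed $w$ and at $w_0$, transfers this bound to $k_{w_0}$. This proves (C3).

Given $Y$, the variable $\iota=-\log P_0(Z)$ is a sum of independent bounded terms with mean $\Ent(X)+O(\sqrt p)$. For large $K$, Hoeffding's inequality gives
\[
P_0\big\{|\iota-\Ent(X)|>\tfrac12K\sqrt{p\log p}\big\}\le p^{-126}.
\]
Since $\tau_n=\E_0[(1+\sqrt n\,e^{-\iota})^{-1}]$, we get $\tau_n\ge1-p^{-125}$ in case (a) and $\tau_n\le p^{-50}$ in case (b).

If all $m_j=1/2$, then $\iota=d\log2-\sum_j\log(1+4\mu_jU_j)$. The terms of this sum are independent and $O(p^{-1/2})$, and the sum has mean $O(1)$. Hence $|\iota-p\log2|\le\log p$ with probability at least $1-p^{-126}$, which gives the last assertion.
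\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exc}]
Take $\mu_j=t/\sqrt p$. The variables $U_j=YX_j\in\{\pm1/2\}$ are i.i.d.\ and independent of $Y$. Let $V=\sum_jU_j$, fix a possible value $v$ of $V$ with $|v-\sqrt p|\le1$, and put
\[
\psi=I\{V<v\}+\tfrac12I\{V=v\}.
\]
Since $V/\sqrt p$ tends to $\mathcal N(t,1/4)$, the mean $\E_0[V\psi]$ is negative for a small constant $t>0$ and positive for a large constant $t$. Choose $t=t_p$ between them so that it vanishes. By symmetry, $\E_0[Z\psi]=0$. At $\beta^*=(0,1/v,\dots,1/v)$, for every unit vector $\nu$,
\begin{equation}\label{eq:exc}
L'(\beta^*;\nu)=-\nu^\top\E_\theta[Z\psi]+\tfrac12\E_\theta\big[|Z^\top\nu|I\{V=v\}\big].
\end{equation}

The binomial local limit theorem gives $P_0(V=v)\ge cp^{-1/2}$. By exchangeability, the eigenvalues of $\E_0[ZZ^\top\mid V=v]$ are $1$, $v^2/p$ and $\frac p{p-1}(\frac14-v^2/p^2)$, all of which are at least $c$. Fourier inversion on $[-\pi,\pi]$ and \eqref{eq:cf} give
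\[
\E_0[(Z^\top\nu)^4I\{V=v\}]\le C\int_{-\pi}^\pi e^{-cpx^2}dx\le Cp^{-1/2}.
\]
By H\"older's inequality, $\E_0[|Z^\top\nu|I\{V=v\}]\ge cp^{-1/2}$.

If $\|\theta\|\le c'p^{-1/2}$ with $c'$ small, then $P_\theta\ge P_0/2$ and $\|\E_\theta[Z\psi]\|\le C\|\theta\|$. So \eqref{eq:exc} is at least $cp^{-1/2}$. Lemma \ref{lem:sharp} applies because $p^2=o(n)$.
\end{proof}

\end{document}
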